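# Approximating the Information Bottleneck in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck asks for a randomized representation $Z$ of a variable $X$ that has rate $I(X;Z)\le R$ and loses as little information as possible about a target $Y$. The problem is not convex, and the algorithms used for it have no global guarantee. We give polynomial-time algorithms whose guarantees hold for every finite joint distribution. For the Lagrangian form, rate plus $\beta$ times loss, we obtain approximation factor $e/(e-1)$. At rate $(1+\epsilon)R$, we come within a factor $O(\log(2/\epsilon))$ of the optimal loss at rate $R$. Without exceeding the rate, we come within a factor $\ln\ln N+O(1)$, where $N$ is the smaller alphabet size. Each bound holds up to an inverse-polynomial additive error. The encoders describe $X$ by a random number of fresh draws from the conditional law of $Y$, together with a hint found by convex programming. We also show that solving the problem to inverse-polynomial accuracy is NP-hard.

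## 1 Introduction

Compressing an observation while keeping what it says about a target is a basic task in representation learning. The *information bottleneck* [19, 20] states the task as an optimization problem. Given the joint law of $(X,Y)$, one chooses a randomized encoding $Z$ of $X$. Its *rate* is $I(X;Z)$ and its *loss* is $I(X;Y)-I(Z;Y)$. The loss is the extra log loss incurred by predicting $Y$ from $Z$ instead of from $X$. The goal is to minimize the loss at a given rate.

This is a rate–distortion problem whose codewords are arbitrary distributions over $Y$. For a fixed finite codebook it is convex. Choosing the codebook makes it non-convex, and the standard alternating algorithm may stop at a poor stationary point. To our knowledge, it has remained open whether a polynomial-time algorithm can approximate the global optimum well on every input. We show that one can.

**Motivating example.** Let $X$ be a word and $Y$ a context in which it occurs, as in distributional clustering [16]. Encode the word by listing a few contexts drawn at random from its own context distribution. Suppose the words fall into classes, and words in the same class have the same context distribution. Then the list reveals nothing beyond the class, however long it is, and a long list predicts $Y$ almost as well as the word does. The encoder thus competes with the best clustering without ever finding it. If the classes are only roughly homogeneous, each draw leaks some further information. As we will see, the leak is at most the loss of the clustering.

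**Notions of approximation.** There are two quantities to control, so we consider three guarantees, in increasing order of strength.

- A *Lagrangian* guarantee bounds a weighted sum of rate and loss.
- A *relaxed-rate* guarantee bounds the loss and lets the rate exceed its budget by a factor $1+\epsilon$.
- An *exact-rate* guarantee bounds the loss and respects the budget. It does not follow from the previous one, because a slight change in rate can change the optimal loss by an arbitrarily large factor.

**Resampling and results.** We call the encoder of the example *resampling*. With a suitably randomized number of draws, it achieves the first two guarantees. For the third we add a *hint*, which is a coarse prediction of $Y$ chosen by a convex program. If the hint's loss is within a factor $B$ of optimal, resampling reduces this factor to $\ln B+2$ at no cost in rate.

**Main results (informal summary).** *For every finite source, the guarantees of Table 1 are achievable in polynomial time, up to inverse-polynomial additive error. Achieving factor $1$ with such an error is NP-hard.*

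| Objective | Rate used | Approximation factor | Result |
|---|---|---|---|
| rate $+\,\beta\cdot$ loss | unconstrained | $e/(e-1)$ | Theorem 1 |
| loss at rate $R$ | $(1+\epsilon)R$ | $(1+\epsilon)\left(1+\ln(1+1/\epsilon)\right)$ | Theorem 2 |
| loss at rate $R$ | $R$ | $\ln\ln(16N)+8$ | Theorem 3 |

*Table 1: Here $N$ is the smaller of the alphabet sizes of $X$ and $Y$. No lower bound on any probability is assumed.*

### 1.1 Related work

The bottleneck trade-off first appeared in source coding with side information [1, 20]. Tishby, Pereira and Bialek [19] brought it to machine learning, with an iteration modeled on the Blahut–Arimoto algorithm [3, 5]. Its structure is studied further in [11]. The convex-envelope description of Witsenhausen and Wyner [20] allows global optimization by discretizing a simplex, at a cost exponential in the alphabet size. Closed forms exist for special sources, such as Gaussians [7]. Agglomerative [18] and variational [2] methods scale well but have no worst-case ratio.

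The closest algorithmic work concerns hard clustering, where $Z$ is a function of $X$ with at most $k$ values. Chaudhuri and McGregor [6] approximate the loss within $O(\log n)$ for $n$ equally weighted points, by comparing KL divergence with Hellinger distance. Cicalese, Laber and Murtinho [9] approximate the larger objective $H(Y\mid Z)$ within $O(\log^2 k)$. Both objectives are APX-hard [8]. These results constrain the number of values of $Z$, so they do not directly apply to a constraint on $I(X;Z)$. Our Lemma 6 adapts the Hellinger comparison of [6]. On its own, it would give factor $O(\log N)$ for the bottleneck.

Conditioning on a few random observations and applying the chain rule is a familiar device. It appears in density estimation [21], in pinning lemmas [13] and in correlation rounding [17], and a combinatorial relative is used for densest subgraphs [4]. The recursion in our Lemma 5 has the same form as the analysis of greedy submodular maximization [15]. Our contribution is to use conditioning as a convex relaxation of the bottleneck, and to round this relaxation without increasing the rate. Our hardness proof rests on the Motzkin–Straus theorem [14] and is close in spirit to the hardness of recognizing completely positive matrices [10].

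## 2 Preliminaries

The input is a rational joint distribution of $(X,Y)$ on $[n]\times[m]$, with $n,m\ge2$. Put $N=\min\{n,m\}$. We write $\pi$ for the law of $X$ and $p_x$ for the law of $Y$ given $X=x$. Logarithms are natural.

**Definition 1 (Encoder).** An *encoder* is a finitely valued random variable $Z$ that is independent of $Y$ given $X$. Its rate and loss are
$$\operatorname{rate}(Z)=I(X;Z),\qquad \operatorname{loss}(Z)=I(X;Y)-I(Z;Y)=I(X;Y\mid Z).$$
An encoder is *explicit* if it is given by its matrix of probabilities $\Pr[Z=z\mid X=x]$.

**Definition 2 (Bottleneck objectives).** For $R\ge0$ and $\beta>0$, let
$$D^*(R)=\min\{\operatorname{loss}(Z):\operatorname{rate}(Z)\le R\},\qquad L_\beta(Z)=\operatorname{rate}(Z)+\beta\operatorname{loss}(Z),$$
and let $L^*_\beta=\min_Z L_\beta(Z)$.

Both minima are attained [20]. The functional $I(X;Z)-\beta I(Z;Y)$ of [19] differs from $L_\beta$ by the constant $\beta I(X;Y)$.

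Let $c_z$ be the law of $Y$ given $Z=z$. For any distributions $q_z$ on $[m]$,
$$\mathbb E\,\mathrm{KL}(p_X\|q_Z)=\operatorname{loss}(Z)+\mathbb E\,\mathrm{KL}(c_Z\|q_Z).\tag{1}$$

Two encoders are always available. The identity encoder $X$ has rate at most $\ln n$ and loss $0$. The constant encoder $\bot$ has rate $0$. By data processing, every encoder $Z$ satisfies
$$\operatorname{loss}(\bot)=I(X;Y)\le\operatorname{rate}(Z)+\operatorname{loss}(Z).\tag{2}$$

A *mixture* of encoders picks one of them at random, independently of $X$, and reports both the choice and the output. Its rate and loss are the corresponding averages.

**Lemma 1 (Mixing).** *Let $\mathcal Z$ be a finite family of encoders containing $\bot$ and $X$. Let $R\ge0$ and $D>0$ satisfy $I(X;Y)\le R+D$. Suppose that for each $\beta\in[1,(\ln n)/D]$, some $Z\in\mathcal Z$ has $L_\beta(Z)\le R+\beta D$. Then some mixture of $\mathcal Z$ has rate at most $R$ and loss at most $D$.*

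*Proof.* The hypothesis extends to every $\beta>0$: use $\bot$ when $\beta<1$, and $X$ when $\beta>(\ln n)/D$. If the conclusion failed, a linear functional with nonnegative coefficients would be strictly smaller at $(R,D)$ than at each of the finitely many rate–loss pairs of $\mathcal Z$. After a small perturbation both coefficients are positive. Their ratio is a value of $\beta$ that violates the hypothesis. ∎

Our algorithms take an accuracy parameter $\eta\in(0,1)$, return an explicit encoder, and succeed with probability at least $2/3$. *Polynomial time* means polynomial in the input length and $1/\eta$. Entropies are needed only to inverse-polynomial accuracy, and we suppress this rounding.

## 3 Three Properties of Resampling

In this section we define our encoders and establish the three properties on which the algorithms rely.

**Definition 3 (Resampling).** Let $U$ be an encoder, called the *hint*. Given $X$, draw $Y_1,Y_2,\dots$ from $p_X$, independently of one another and of $(U,Y)$. For $i\ge0$, put
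$$Z_i=(U,Y_1,\dots,Y_i),\qquad r_i=\operatorname{rate}(Z_i),\qquad d_i=\operatorname{loss}(Z_i).$$
When $U=\bot$ we speak of *plain* resampling.

### 3.1 Telescoping

The rate of one more draw equals the current loss.

**Lemma 2.** *For every hint and every $i\ge0$, we have $r_{i+1}=r_i+d_i$ and $d_{i+1}\le d_i$.*

*Proof.* By the chain rule, $r_{i+1}-r_i=I(X;Y_{i+1}\mid Z_i)$. This equals $d_i$ because $(X,Z_i,Y_{i+1})$ and $(X,Z_i,Y)$ have the same law. Since $Z_i$ is a function of $Z_{i+1}$, we also have $I(Z_i;Y)\le I(Z_{i+1};Y)$. ∎

### 3.2 Comparison

The rates of resampling can be bounded in terms of an encoder that we do not know.

**Lemma 3.** *If the hint is a function of an encoder $Z$, then $r_j\le\operatorname{rate}(Z)+j\operatorname{loss}(Z)$ for all $j\ge0$. For plain resampling this holds for every $Z$.*

*Proof.* By data processing, $r_j\le I(X;Z,Y_1,\dots,Y_j)$. Apply Lemma 2 with $Z$ as the hint. Each of the $j$ increments is at most $\operatorname{loss}(Z)$. ∎

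### 3.3 Sparsification

The encoder $Z_i$ can have exponentially many values. A polynomial number suffices, and one set of values works for all hints at once. In a pair $(U,S)$ of encoders, the two components are drawn independently given $X$.

**Lemma 4.** *Given integers $k,T\ge1$ and $\xi\in(0,1)$, one can compute explicit encoders $S_0,\dots,S_T$ in time polynomial in the input length, $k$, $T$ and $1/\xi$, such that the following holds with probability at least $2/3$. For every $i\le T$ and every hint $U$ with at most $k$ values,*
$$|\operatorname{rate}(U,S_i)-r_i|\le\xi,\qquad|\operatorname{loss}(U,S_i)-d_i|\le\xi.$$

The proof is a uniform convergence argument, given in Appendix A.1.

**Corollary 1.** *Assume the event of Lemma 4, and fix an explicit hint with at most $k$ values. Suppose some mixture of $\bot,X,Z_0,\dots,Z_T$ has rate at most $R'\ge\xi$ and loss at most $D'$. Then a linear program finds an explicit encoder with rate at most $R'$ and loss at most $D'+\xi+\xi(\ln n)/R'$.*

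*Proof.* Replace each $Z_i$ by $(U,S_i)$. The rate and loss each grow by at most $\xi$. Then mix in $\bot$ with probability $\xi/R'$. The rate becomes at most $(1-\xi/R')(R'+\xi)\le R'$, and the loss grows by at most $\xi(\ln n)/R'$. The best mixture of these explicit encoders with rate at most $R'$ is the solution of a linear program. ∎

## 4 Main Results

We first analyze plain resampling and then show how a hint removes the slack in the rate. The last two subsections treat lower bounds.

### 4.1 The Lagrangian and Relaxed Rate

**Theorem 1 (Lagrangian).** *For every $\beta\ge1$, plain resampling with some number $i\le\beta$ of draws satisfies*
$$L_\beta(Z_i)\le\frac{e}{e-1}\,L^*_\beta.$$
*An explicit encoder with $L_\beta\le\frac e{e-1}L^*_\beta+\eta$ can be found in time polynomial in the input length, $\beta$ and $1/\eta$.*

For $\beta\le1$, the constant encoder is optimal by (2).

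**Theorem 2 (Relaxed rate).** *For $R\ge0$ and $\epsilon\in(0,1]$, one can find an encoder $Z$ with*
$$\operatorname{rate}(Z)\le(1+\epsilon)R,\qquad\operatorname{loss}(Z)\le(1+\epsilon)\left(1+\ln(1+1/\epsilon)\right)D^*(R)+\eta$$
*in time polynomial in the input length, $1/\eta$ and $\log(1/\epsilon)$.*

Both proofs use the following lemma. It says that if no short list of draws has a small Lagrangian, then the rates must climb geometrically toward that Lagrangian value.

**Lemma 5 (Contraction).** *Fix any hint, $\beta\ge1$ and $j\ge1$. If $K\le L_\beta(Z_i)$ for all $i<j$, then*
$$K-r_j\le(1-1/\beta)^j\,(K-r_0).$$

*Proof.* By Lemma 2, $K\le r_i+\beta(r_{i+1}-r_i)$ for $i<j$. This rearranges to $K-r_{i+1}\le(1-1/\beta)(K-r_i)$. Since $1-1/\beta\ge0$, we may iterate. ∎

*Proof of Theorem 1.* Let $Z^*$ minimize $L_\beta$. Write $\beta=b+\theta$ with $b=\lfloor\beta\rfloor$, and let $K=\min_{i\le b}L_\beta(Z_i)$. Plain resampling has $r_0=0$. Hence Lemmas 5 and 3 give, for $j\in\{b,b+1\}$,
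$$\left(1-(1-1/\beta)^j\right)K\le r_j\le\operatorname{rate}(Z^*)+j\operatorname{loss}(Z^*).$$
Averaging the two inequalities with weights $1-\theta$ and $\theta$ yields
$$\left(1-(1-1/\beta)^b(1-\theta/\beta)\right)K\le L^*_\beta.$$
Since $(1-1/\beta)^b(1-\theta/\beta)\le e^{-(b+\theta)/\beta}=1/e$, the first claim follows. For the second, apply Lemma 4 with $T=b$ and $\xi=\eta/(1+\beta)$, and return the best $S_i$. ∎

*Proof of Theorem 2.* If $R\le\eta$, return $\bot$, whose loss is at most $D^*(R)+\eta$ by (2). Otherwise take a small $\xi>0$ and put
$$\tau=\ln(1+1/\epsilon),\qquad D=D^*(R)+\xi,\qquad T=\lceil\tau(\ln n)/\xi\rceil.$$
Fix $\beta\in[1,(\ln n)/\xi]$. Let $j=\lceil\beta\tau\rceil\le T$ and $K=\min_{i<j}L_\beta(Z_i)$, for plain resampling. Since $(1-1/\beta)^j\le e^{-\tau}=\epsilon/(1+\epsilon)$, Lemmas 5 and 3 give
$$K\le(1+\epsilon)r_j\le(1+\epsilon)R+\beta(1+\epsilon)(1+\tau)D.$$
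By (2) and Lemma 1, some mixture of $\bot,X,Z_0,\dots,Z_T$ has rate at most $(1+\epsilon)R$ and loss at most $(1+\epsilon)(1+\tau)D$. Corollary 1 makes it explicit. The total additive error is at most $2(1+\tau)\xi+\xi+\xi(\ln n)/\eta$, which is at most $\eta$ for an inverse-polynomial $\xi$. ∎

### 4.2 Exact Rate

**Theorem 3 (Exact rate).** *For every $R\ge0$, one can find in polynomial time an encoder $Z$ with*
$$\operatorname{rate}(Z)\le R,\qquad\operatorname{loss}(Z)\le\left(\ln\ln(16N)+8\right)D^*(R)+\eta.$$

Plain resampling does not achieve this, even on alphabets of constant size.

**Example 1.** Let $X=(A,W)$ be two independent fair bits. The target $Y$ reveals $A$ with probability $1/2$ and erases it otherwise. Independently, it reports $W$ correctly with probability $1/2+\gamma$. The encoder $A$ has rate $\ln2$ and loss $\Theta(\gamma^2)$. Plain resampling has
$$r_i=(1-2^{-i})\ln2+\Theta(\min\{i\gamma^2,1\}),\qquad d_i\ge2^{-i-1}\ln2.$$
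Thus $r_i+4d_i\ge\ln2+\Omega(\gamma^2\log(1/\gamma))$ for every $i$. Every mixture of rate at most $\ln2$ therefore has loss $\Omega(\gamma^2\log(1/\gamma))$.

In this example the initial loss $d_0$ is far above the optimum, so the contraction needs many steps. The next proposition shows that it is enough to start within a factor $B$ of the optimum.

**Proposition 1 (Rounding).** *Let $B\ge3$, $R\ge0$ and $D>0$, with $I(X;Y)\le R+D$. Let $T\ge1+(\ln n)(\ln B)/D$ be an integer. Suppose a hint satisfies*
$$d_0\le BD\qquad\text{and}\qquad r_j\le R+jD\quad\text{for }1\le j\le T.\tag{3}$$
*Then some mixture of $\bot,X,Z_0,\dots,Z_T$ has rate at most $R$ and loss at most $(\ln B+2)D$.*

*Proof.* Fix $\beta\in[1,(\ln n)/D]$. Let $j=\lceil\beta\ln B\rceil\le T$ and $K=\min_{i<j}L_\beta(Z_i)$. Then $K-r_0\le\beta d_0\le\beta BD$ and $(1-1/\beta)^j\le1/B$. By Lemma 5 and (3),
$$K\le r_j+\beta D\le R+(j+\beta)D\le R+\beta(\ln B+2)D.$$
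The last step uses $j\le\beta\ln B+1$ and $\beta\ge1$. Now apply Lemma 1 to the pair $(R,(\ln B+2)D)$. ∎

It remains to find a hint satisfying (3). The constraints on $r_j$ are convex in the matrix of the hint, but the constraint on $d_0$ is not. We replace it by a linear constraint, using a fixed list of predictions. The list is constructed in Appendix A.2.

**Lemma 6 (Coarse predictions).** *Let $B=163\ln(16N)$ and $\xi\in(0,1)$. One can efficiently construct a list $\mathcal Q$ of $O(n\log(2/\xi))$ distributions on $[m]$ with two properties.*

1. *For every distribution $\nu$ on $[n]$, with $c=\sum_x\nu_xp_x$, some $q\in\mathcal Q$ satisfies*
$$\mathbb E_{x\sim\nu}\mathrm{KL}(p_x\|q)\le B\left(\mathbb E_{x\sim\nu}\mathrm{KL}(p_x\|c)+\xi\right).$$
2. *For all $x$ and all $q\in\mathcal Q$, we have $\mathrm{KL}(p_x\|q)=O(\log(N/\xi))$.*

*Proof of Theorem 3.* As before, we may assume $R>\eta$. Take a small $\xi>0$, and let $B$ and $\mathcal Q$ be as in Lemma 6. Put $T=1+\lceil(\ln n)(\ln B)/\xi\rceil$. Compute $S_0,\dots,S_T$ from Lemma 4 with $k=|\mathcal Q|$, and assume its event holds.

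For a hint $U$ with values in $\mathcal Q$, define
$$\Psi(U)=\max\left\{\frac{\mathbb E\,\mathrm{KL}(p_X\|U)}{B},\ \max_{1\le j\le T}\frac{\operatorname{rate}(U,S_j)-R}{j}\right\}.$$
The first term is linear in the matrix of $U$. The matrix of $(U,S_j)$ is also linear in that of $U$, and mutual information is convex in the channel. Hence $\Psi$ is an explicit, bounded convex function on a product of simplices. The ellipsoid method [12] finds a hint $\hat U$ with $\Psi(\hat U)\le\min\Psi+\xi$ in polynomial time.

We next bound the minimum. Let $Z^*$ attain $D^*=D^*(R)$. For each value $z$, apply Lemma 6 to the law of $X$ given $Z^*=z$, obtaining $q_z\in\mathcal Q$. Put $U^*=q_{Z^*}$. Averaging over $z$ gives
$$\mathbb E\,\mathrm{KL}(p_X\|U^*)\le B(D^*+\xi).$$
Since $U^*$ is a function of $Z^*$, Lemmas 3 and 4 give $\operatorname{rate}(U^*,S_j)\le R+jD^*+\xi$. Therefore $\Psi(U^*)\le D^*+\xi$, and so $\Psi(\hat U)\le D^*+2\xi$.

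Let $D=D^*+3\xi$, and consider resampling with hint $\hat U$. By (1) and Lemma 4,
$$d_0\le\mathbb E\,\mathrm{KL}(p_X\|\hat U)\le BD,\qquad r_j\le R+j(D^*+2\xi)+\xi\le R+jD$$
for $1\le j\le T$. Also $I(X;Y)\le R+D$ by (2). Proposition 1 and Corollary 1 now yield an explicit encoder with rate at most $R$ and loss at most
$$(\ln B+2)(D^*+3\xi)+\xi+\xi(\ln n)/\eta.$$
We have $\ln B+2\le\ln\ln(16N)+8$. Taking $\xi=\eta^2/(C\ln n)$ for a large absolute constant $C$ makes the additive terms at most $\eta$. No step of the algorithm requires knowing $D^*$. ∎

### 4.3 Hardness

**Theorem 4 (Hardness).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in the input length and $1/\eta$ solves either of the following tasks on all inputs:*

1. *Find $Z$ with $L_2(Z)\le L_2^*+\eta$.*
2. *Given $R$, find $Z$ with $\operatorname{rate}(Z)\le R$ and $\operatorname{loss}(Z)\le D^*(R)+\eta$.*

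Both optima are at most $\ln n$, so neither objective has a fully polynomial approximation scheme.

*Proof.* Solving the second task for $R=\eta,2\eta,\dots$ up to $\ln n+\eta$ solves the first with error $3\eta$. So assume an algorithm for the first task. Repeating it and keeping the best output makes its failure probability negligible. We use it to compute the clique number $\omega$ of a graph with $m$ vertices and $n\ge2$ edges.

*The source.* Let $X$ be an edge drawn from a distribution $\pi$, and let $Y$ be a uniformly random endpoint. For $x=\{u,v\}$, we have $\exp(-2\,\mathrm{KL}(p_x\|q))=4q(u)q(v)$. Let $\mathcal C\subset\mathbb R^n$ be the convex hull of the vectors $(4q(u)q(v))_{\{u,v\}}$, as $q$ ranges over distributions on the vertices. The Motzkin–Straus theorem [14] states that the maximum of $\sum_{\{u,v\}}q(u)q(v)$, summed over edges, is $\frac12(1-1/\omega)$. Thus
$$\sigma:=\max_{w\in\mathcal C}\|w\|_1=2(1-1/\omega).$$
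Let $w^*$ attain this maximum.

For a channel $W$, a distribution $\mu$ on its outputs and predictions $q_z$, consider
$$\sum_x\pi_x\sum_zW(z|x)\left[\ln\frac{W(z|x)}{\mu_z}+2\,\mathrm{KL}(p_x\|q_z)\right].$$
Its minimum over $\mu$ and $(q_z)$ is $L_2(Z)$, attained at the law of $Z$ and $q_z=c_z$. Its minimum over $W$ is $\sum_x\pi_x\ln(1/w_x)$, where $w_{\{u,v\}}=\sum_z4\mu_zq_z(u)q_z(v)$ defines a point of $\mathcal C$. Consequently, an $\eta$-optimal encoder gives a vector $w\in\mathcal C$ with
$$\sum_x\pi_x\ln(w'_x/w_x)\le\eta\qquad\text{for all }w'\in\mathcal C.\tag{4}$$

*A first-order condition.* Put $\gamma=1/(8m^2)$, $\rho=22n/\gamma$ and $\eta=\gamma^2/\rho^2$. Suppose every $\pi_x\ge\gamma/(2n)$, and let $a_x=w^*_x/w_x$. Taking $w'=(1-\theta)w+\theta w^*$ in (4) gives
$$\sum_x\pi_x\ln(1-\theta+\theta a_x)\le\eta.$$
First take $\theta=\gamma/(8n)$. Every logarithm is at least $-2\theta$, so $\pi_x\ln(1-\theta+\theta a_x)\le\eta+2\theta\le\pi_x$ for each $x$. Hence $a_x\le e/\theta\le\rho$.

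Next take $\theta=\gamma/\rho^2$, and use $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$. We obtain
$$\sum_x\pi_xa_x\le1+\eta/\theta+\theta\rho^2=1+2\gamma.\tag{5}$$

*The iteration.* Start from the uniform distribution $\pi^1$. In round $t$, compute $w^t$ from the source $\pi^t$. Let $\pi^{t+1}$ be $(1-\gamma)w^t/\|w^t\|_1+\gamma\pi^1$, rounded to a distribution with polynomially bounded denominator and entrywise error at most $\gamma/(2n)$. Then $\pi^{t+1}_x$ is at least $\gamma/(2n)$ and at least $(1-\gamma)w^t_x/\|w^t\|_1$.

As in Arimoto's analysis [3], we track the divergence from $\pi^*=w^*/\sigma$. By Jensen's inequality and (5),
$$\mathrm{KL}(\pi^*\|\pi^{t+1})-\mathrm{KL}(\pi^*\|\pi^t)\le\ln\sum_x\pi^*_x\frac{\pi^t_x}{\pi^{t+1}_x}\le\ln\frac{(1+2\gamma)\|w^t\|_1}{(1-\gamma)\sigma}\le\ln\frac{\|w^t\|_1}{\sigma}+4\gamma.$$
The divergence starts at most $\ln n$ and stays nonnegative. After $\lceil4m^2\ln n\rceil$ rounds, the value $\hat\sigma=\max_t\|w^t\|_1$ therefore satisfies
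$$\sigma e^{-3/(4m^2)}\le\hat\sigma\le\sigma.$$
For $2\le\omega\le m$, consecutive values of $\ln(1-1/\omega)$ differ by more than $1/m^2$. So $\hat\sigma$ determines $\omega$. ∎

### 4.4 Tightness of the Analysis

We now evaluate plain resampling on a family of sources that realizes any sequence of losses.

Fix integers $D_0\ge D_1\ge\dots\ge D_t=0$. Let $X$ consist of independent uniformly random polynomials over $\mathbb F_Q$, where for each $s\in[t]$ there are $D_{s-1}-D_s$ polynomials drawn from those of degree less than $s$. Let $Y$ be a uniformly random point of $\mathbb F_Q$ together with the values of all the polynomials there.

Given the values at $i$ distinct points, exactly $D_i$ values at a new point are still uniform, and the rest are determined. Measuring information in units of $\ln Q$ and letting $Q\to\infty$, plain resampling therefore has $d_i\to D_i$. The encoder that reveals the polynomials with $s\le j$ has loss $D_j$ and rate $\sum_{i<j}(D_i-D_j)$.

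- For an integer $\beta\ge2$, take $t=2\beta$ and $D_i=\beta^\beta(1-1/\beta)^{\min\{i,\beta\}}$ for $i<t$. In the limit, $L_\beta(Z_i)\ge\beta^{\beta+1}$ for every $i$. The revealing encoder with $j=\beta$ has value $\beta^{\beta+1}(1-(1-1/\beta)^\beta)$. So $e/(e-1)$ is the best constant for plain resampling.
- Take $t=j+2$, with $D_i=2^{j-i}$ for $i\le j$ and $D_{j+1}=1$. The revealing encoder has rate $R=2^{j+1}-j-2$ and loss $1$. In the limit, every $Z_i$ has $L_2\ge2^{j+1}$, and so does $X$. Any mixture of them with rate at most $R+1$ thus has loss at least $(j+1)/2$. Taking $\epsilon=2^{-j-1}$ and $B=2^j$ shows that the logarithms in Theorem 2 and Proposition 1 are necessary for these encoders.

## 5 Discussion

We have shown that the information bottleneck is NP-hard but admits global approximation guarantees on every finite source. The factor is constant for the Lagrangian and for any fixed relative slack in the rate. Without slack, it is doubly logarithmic in the alphabet size.

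Our results do not determine the best possible factors. The examples of Section 4.4 limit resampling only, and Theorem 4 excludes only fully polynomial schemes. In particular, it remains open whether a constant factor is achievable at exact rate. Our ratios also concern the information lost. When even the optimal encoder retains only a small part of $I(X;Y)$, approximating the retained information $I(Z;Y)$ is a separate question.

## References

[1] R. Ahlswede and J. Körner. Source coding with side information and a converse for degraded broadcast channels. *IEEE Trans. Inf. Theory*, 1975.

[2] A. Alemi, I. Fischer, J. Dillon and K. Murphy. Deep variational information bottleneck. *ICLR*, 2017.

[3] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1972.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

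[5] R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.

[6] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.

[7] G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

[8] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075.

[9] F. Cicalese, E. Laber and L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.

[10] P. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.*, 2014.

[11] R. Gilad-Bachrach, A. Navot and N. Tishby. An information theoretic tradeoff between complexity and accuracy. *COLT*, 2003.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

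[13] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[14] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[15] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

[16] F. Pereira, N. Tishby and L. Lee. Distributional clustering of English words. *ACL*, 1993.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] N. Slonim and N. Tishby. Agglomerative information bottleneck. *NIPS*, 1999.

[19] N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton*, 1999.

[20] H. Witsenhausen and A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.

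[21] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Additional Proofs

### A.1 Proof of Lemma 4

We use a standard continuity bound. Suppose the laws of $(A,C)$ and $(A',C')$ are within total variation distance $\kappa\le1/2$, and $A,A'$ take at most $nm$ values. Then
$$|H(A\mid C)-H(A'\mid C')|\le\Delta(\kappa):=\kappa\ln(nm)+H_{\rm b}(\kappa),\tag{6}$$
where $H_{\rm b}$ is the binary entropy. To see this, couple the pairs so that they agree on an event $E$ of probability at least $1-\kappa$. Conditioning on the indicator of $E$ lowers either entropy by at most $H_{\rm b}(\kappa)$, and the complement of $E$ contributes at most $\kappa\ln(nm)$. So both entropies exceed $\Pr[E]\,H(A\mid C,E)$ by an amount in $[0,\Delta(\kappa)]$.

Choose an inverse-polynomial $\kappa$ with $\Delta(\kappa)\le\xi/4$. For a hint matrix $V$ and a distribution $\nu$ on $[n]$, let $F_1(V,\nu)=H(X\mid U)$ and $F_2(V,\nu)=H(Y\mid U)$, both computed with $X\sim\nu$. These lie in $[0,\ln(nm)]$. If $S$ is an encoder and $\nu_S$ is the posterior of $X$ given $S$, then
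$$H(X\mid U,S)=\mathbb E\,F_1(V,\nu_S),\qquad H(Y\mid U,S)=\mathbb E\,F_2(V,\nu_S).\tag{7}$$
The rate of $(U,S)$ is $H(X)-H(X\mid U,S)$, and its loss is $H(Y\mid U,S)-H(Y\mid X)$. It therefore suffices to approximate the two quantities in (7).

For each $i\le T$, draw $M$ independent copies of $(Y_1,\dots,Y_i)$. Compute their posteriors $\nu_1,\dots,\nu_M$ by Bayes' rule, and let $\hat\pi$ be their average. Define $S_i$ by
$$\Pr[S_i=\ell\mid X=x]=\frac{\nu_\ell(x)}{M\hat\pi(x)},$$
and arbitrarily when $\hat\pi(x)=0$. If $X$ had law $\hat\pi$, then $S_i$ would be uniform on $[M]$ with posteriors $\nu_\ell$.

There is a set of at most $(\lceil k/\kappa\rceil+1)^{nk}$ hint matrices that approximates every hint matrix within total variation $\kappa$ in each row. By Hoeffding's inequality and a union bound, a polynomial $M$ ensures the following with probability at least $2/3$, simultaneously for all $i\le T$.

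- The distribution $\hat\pi$ is within total variation $\kappa$ of $\pi$.
- For each $V$ in this set, the empirical means of $F_1(V,\nu_\ell)$ and $F_2(V,\nu_\ell)$ are within $\xi/4$ of their expectations.

By (6), the second statement extends to all $V$ with error $3\xi/4$. The empirical means are exactly the quantities (7) for $S_i$ under the input law $\hat\pi$. Replacing $\hat\pi$ by $\pi$ moves the joint law of $(X,Y,U,S_i)$ by at most $\kappa$. By (6), this adds at most $\xi/4$ to the error. ∎

### A.2 Proof of Lemma 6

Let $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. This function is convex in each argument, is at most $\min\{2,\mathrm{KL}(p\|q)\}$, and satisfies $h^2(p,q)\le2h^2(p,c)+2h^2(c,q)$.

We also need a standard reverse comparison. If $c\le16N\,q$ coordinatewise, then
$$\mathrm{KL}(c\|q)\le9\ln(16N)\,h^2(c,q).\tag{8}$$
Indeed, $\mathrm{KL}(c\|q)=\sum_yq(y)\,g(c(y)/q(y))$ with $g(t)=t\ln t-t+1$. For $t\le4$, we have $g(t)\le(t-1)^2\le9(\sqrt t-1)^2$. For $4<t\le16N$, we have $g(t)\le t\ln(16N)\le4(\sqrt t-1)^2\ln(16N)$.

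*The list.* Include one distribution $q_{a,s}$ for each $a\in[n]$ and each $s\in\{2,1,\frac12,\dots,2^{-\lceil\log_2(1/\xi)\rceil}\}$. If $n\le m$, set
$$q_{a,s}=\frac1n\sum_x\left(\theta_xp_x+(1-\theta_x)p_a\right),\qquad\theta_x=\min\left\{1,\frac{s}{h^2(p_x,p_a)}\right\},$$
where $\theta_x=1$ if $p_x=p_a$. If $n>m$, let $u$ be the uniform distribution on $[m]$ and set
$$q_{a,s}=(1-s/4)\,p_a+(s/4)\,u.$$
In both cases convexity gives $h^2(q_{a,s},p_a)\le s$. Also $q_{a,s}\ge s\,p_x/(4N)$ for every $x$, which proves the second property.

*The first property.* Fix $\nu$, and put $\delta=\mathbb E_{x\sim\nu}\mathrm{KL}(p_x\|c)$. Choose $a$ with $h^2(p_a,c)\le\delta$. Choose the smallest allowed $s$ that is at least $\min\{2,4\delta\}$. Then $s\le8\delta+\xi$, and
$$h^2(c,p_a)\le\mathbb E_{x\sim\nu}h^2(p_x,p_a)\le\min\{2,4\delta\}\le s.$$
We claim that $q=q_{a,s}$ satisfies $c\le16N\,q$.

If $n\le m$, the last display gives $\nu_x\le\theta_x$ for every $x$. Hence $c\le nq$.

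If $n>m$, consider a coordinate $y$. When $c(y)\le4p_a(y)$, we have $c(y)\le8q(y)$. Otherwise,
$$c(y)\le4\left(\sqrt{c(y)}-\sqrt{p_a(y)}\right)^2\le4s\le16m\,q(y).$$

This proves the claim. Finally, $h^2(c,q)\le2\delta+2s\le18\delta+2\xi$. By (8),
$$\mathbb E_{x\sim\nu}\mathrm{KL}(p_x\|q)=\delta+\mathrm{KL}(c\|q)\le\delta+9\ln(16N)(18\delta+2\xi)\le B(\delta+\xi).\qquad∎$$
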